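# Coverability Without Function Approximation: A Structure Theorem for Trajectory Stitching

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverability asserts that, in each layer of an MDP separately, the state distributions of all policies are dominated by a single distribution. We show that the layers can be glued together. Every MDP with horizon $H$ and coverability $C$ has a random set of $(CH/\varepsilon)^{O(\log H)}$ transitions from which the entire trajectory of any given Markov policy can be stitched, up to error $\varepsilon$. The bound does not depend on the number of states or actions. For a restricted policy class, small sets of this kind are characterized by a two-point version of coverability, and their worst-case size is $(CH/\varepsilon)^{\Theta(\log H)}$.

Dynamic programming on such sets evaluates exponentially many policies with no function approximation. A learner that can redraw a trajectory segment with both endpoints fixed can build the sets itself. This gives agnostic policy learning under coverability with quasi-polynomially many queries, on a class of MDPs for which exponential lower bounds hold with a generative model. Finally, we show that a coverable MDP need not be a small MDP combined with exogenous noise.

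## 1 Introduction

Xie et al. (2023) showed that the existence of a well-covering data distribution, which they called *coverability*, makes online reinforcement learning sample-efficient. Coverability constrains one layer at a time. Their result links consecutive layers through a Bellman-complete class of value functions. Later results use density ratios (Amortila et al., 2024), or value functions together with resets (Mhammedi et al., 2024).

There are two ways to reuse data across policies:

- *Generalization*, in which a function class transfers information between states.
- *Stitching*, in which observed transitions are reassembled into trajectories of policies that were never run.

Stitching needs no representation condition, but it seems to require a tabular MDP. The general construction, the trajectory tree of Kearns et al. (1999), has size $|\mathcal A|^H$.

Yet the standard examples of low coverability all permit stitching. Block MDPs and exogenous block MDPs (Efroni et al., 2022) become small tabular MDPs once we fix the exogenous process and one observation per latent state. Xie et al. showed that adding rich observations or exogenous noise preserves coverability. We ask about the converse.

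> *Is every coverable MDP, in some sense, a small random tabular MDP?*

### 1.1 Our Results

We call a random weighted set of transitions a *sketch* if it reproduces the trajectory law of each policy.

1. We show (Section 3) that every MDP has a sketch of size $(C_{\mathsf{cov}}H/\varepsilon)^{O(\log H)}$, where $C_{\mathsf{cov}}$ is its coverability with respect to all policies. For a general policy class, the necessary and sufficient condition is coverability of *pairs* of layers.
2. We show (Section 3.3) that a learner with *two-sided resets* can find a sketch without knowing the MDP. It then competes with any finite policy class $\Pi$ using $(C_{\mathsf{cov}}H/\varepsilon)^{O(\log H)}\log|\Pi|$ queries, with no realizability assumption.
3. We show (Section 4) that the exponent $\log H$ is optimal under two-point coverability. We also show that a sketch cannot be replaced by a mixture of small MDPs.

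Two-sided resets are stronger than ordinary online access. Our lower bound concerns the size of sketches for restricted policy classes. We do not determine whether polynomial size suffices under all-policy coverability, or whether the learner's query bound is optimal.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. Throughout, $H\ge2$ and $\varepsilon,\delta\in(0,1)$.

## 2 Background: Reinforcement Learning, Coverability, and Stitching

**Markov decision processes.** An MDP has countable state and action spaces $\mathcal X,\mathcal A$, horizon $H$, an initial distribution, and a transition kernel for each layer. Rewards are deterministic, and their sum lies in $[0,1]$ on every feasible trajectory. Policies are Markov and may be randomized. We write $\mathbb P^\pi$ for the trajectory law of $\pi$ and $J(\pi)$ for its expected reward.

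Let $z_h=(x_h,a_h)$, and add fixed dummy values $z_0$ and $z_{H+1}$. For $v=(x,a)$ in layer $h$, write $\pi(v)=\pi_h(a\mid x)$. Write $P(v\mid u)$ for the probability that the state $x$ follows the pair $u$ in layer $h-1$. Both equal one when $v=z_{H+1}$.

Under $\pi$, the sequence $z_0,\dots,z_{H+1}$ is a Markov chain with kernel $P(v\mid u)\pi(v)$. Let $d_h^\pi$ be the law of $z_h$. For an interval $I=[l,r]$, let $P^\pi_I(u,v)$ be the kernel from layer $l$ to layer $r$. The law of $(z_l,z_r)$ is then
$$d_I^\pi(u,v)=d_l^\pi(u)P_I^\pi(u,v).$$

### 2.1 The Coverability Coefficient

We use the cumulative-reachability form of coverability from Xie et al. (2023):
$$C_{\mathsf{cov}}(\Pi)=\max_{h\in[H]}\sum_z\sup_{\pi\in\Pi}d_h^\pi(z).$$
We write $C_{\mathsf{cov}}$ when $\Pi$ contains all Markov policies. In an exogenous block MDP with endogenous state space $\mathcal S$, they show that $C_{\mathsf{cov}}\le|\mathcal S||\mathcal A|$.

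### 2.2 Width and Sketches

We formalize stitching in a weak and a strong form. Our lower bounds apply to the weak form and our upper bounds provide the strong form.

**Definition 1 (Width).** The width $W_\varepsilon(\Pi)$ is the least $W$ for which there are random sets $Z_1,\dots,Z_H\subseteq\mathcal X\times\mathcal A$, each of size at most $W$, with the following property. For every $\pi\in\Pi$, the sets can be coupled with a trajectory of law $\mathbb P^\pi$ so that, with probability at least $1-\varepsilon$, $z_h\in Z_h$ for all $h$.

The law of the sets may not depend on $\pi$.

A *transition graph* is a finite layered graph with source $z_0$ and sink $z_{H+1}$. Its other vertices are labeled by state-action pairs, with repeats allowed. Each edge $u\to v$ satisfies $P(v\mid u)>0$ and carries a nonnegative weight. The *size* of the graph is its number of edges.

For a policy $\pi$, the graph defines a measure on trajectories:
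$$\widehat{\mathbb P}^\pi(\tau)=\sum_{\text{source-sink paths labeled }\tau}\ \prod_{\text{edges }e}\mathrm{weight}(e)\prod_{h=1}^H\pi(z_h).$$
Let $\widehat m^\pi$ be its total mass. For a function $R$ from trajectories to $[0,1]$, define
$$\widehat J(\pi,R)=\frac{\sum_\tau\widehat{\mathbb P}^\pi(\tau)R(\tau)}{\max\{1,\widehat m^\pi\}}\in[0,1].$$
For additive rewards, one forward and one backward pass over the graph compute $\widehat J$.

**Definition 2 (Sketch).** A random transition graph is an *$\varepsilon$-sketch* for $\Pi$ if, for every $\pi\in\Pi$,
$$\mathbb E\,\widehat{\mathbb P}^\pi(\tau)\le\mathbb P^\pi(\tau)\ \text{ for all }\tau,\qquad\text{and}\qquad \Delta(\pi):=\mathbb E(1-\widehat m^\pi)_+\le\varepsilon.$$

**Lemma 1.** *If $\Pi$ has an $\varepsilon$-sketch of size at most $W$, then $W_\varepsilon(\Pi)\le W$. Moreover, for all $\pi\in\Pi$ and all $R$,*
$$0\le\mathbb E^\pi R-\mathbb E\,\widehat J(\pi,R)\le\varepsilon.$$

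The proof is in Appendix A.

## 3 Coverability Implies Small Sketches

We first state the structure theorem, then prove it (Section 3.2), and then turn the proof into a learning algorithm (Section 3.3).

### 3.1 Main Result

For a restricted class, coverability of single layers does not bound the width. Let $x_1$ be uniform on $\{0,1\}^{H-1}$, and let the binary action $a_h$ be added to coordinate $h$ modulo 2. The class of open-loop policies has $C_{\mathsf{cov}}(\Pi)=2$. However, $(x_1,x_H)$ determines the first $H-1$ actions, so $W_{1/2}(\Pi)^2\ge2^{H-2}$.

This obstruction involves two layers. It turns out to be the only one.

**Definition 3 (Two-point coverability).** For $C\ge1$ and $\gamma\ge0$, the class $\Pi$ is *$(C,\gamma)$-two-point coverable* if for every interval $I=[l,r]\subseteq[0,H+1]$ with $l<r$, there is a distribution $\mu_I$ on pairs from layers $l$ and $r$ such that
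$$\sup_{\pi\in\Pi}\ \mathbb P^\pi\big[d_I^\pi(z_l,z_r)>C\mu_I(z_l,z_r)\big]\le\gamma.$$

For $\gamma=0$, this is the original definition of coverability applied to pairs.

**Theorem 1 (Structure theorem).** *If $\Pi$ is $(C,\frac{\varepsilon}{36H})$-two-point coverable, then it has an $\varepsilon$-sketch of size $(CH/\varepsilon)^{O(\log H)}$.*

The condition is necessary, and it follows from ordinary coverability with respect to all policies. Both facts are proved in Appendix A.

**Proposition 1 (Width implies two-point coverability).** *If $W_\varepsilon(\Pi)\le W$, then $\Pi$ is $(2W^2,2\varepsilon)$-two-point coverable.*

**Proposition 2 (Coverability implies two-point coverability).** *For every $\gamma\in(0,1)$, the class of all Markov policies is $(C_{\mathsf{cov}}^2/\gamma,\gamma)$-two-point coverable.*

Combining Theorem 1 and Proposition 2 with Lemma 1 and Hoeffding's inequality gives an offline guarantee.

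**Corollary 1.** *Every MDP has an $\varepsilon$-sketch for all Markov policies of size $(C_{\mathsf{cov}}H/\varepsilon)^{O(\log H)}$, whose law depends only on the dynamics. Fix any $N$ pairs $(\pi,R)$, and average $\widehat J(\pi,R)$ over $\lceil\varepsilon^{-2}\log(2N/\delta)\rceil$ independent sketches. With probability at least $1-\delta$, every average is within $2\varepsilon$ of $\mathbb E^\pi R$.*

We note three features of these results.

- The size does not depend on $|\mathcal X|$, $|\mathcal A|$ or $|\Pi|$. Independent episodes may essentially never meet, and one-step transition densities may be unbounded.
- No value function, density ratio or decoder is modeled. The reward may depend on the whole trajectory.
- The transitions in a sketch are deliberately correlated. With independent transitions or trajectories, coverage is insufficient for offline learning even when value functions are realizable (Foster et al., 2022; Jia et al., 2024).

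### 3.2 Proof of Theorem 1: Why Are Two Points Sufficient?

Ordinary importance sampling multiplies $H$ factors, and its variance can be exponential. Given the endpoints of a segment, however, the mean importance weight is a ratio of two-point probabilities, which coverage controls. We therefore fix the endpoints, draw many midpoints, and average. This returns the second moment to the same bound at every scale.

**Preliminaries.** Set
$$\gamma=\frac{\varepsilon}{36H},\qquad T=\Big\lceil\frac{49CH}{\varepsilon}\Big\rceil,\qquad B=\frac{2TC}{\gamma},\qquad n=\Big\lceil\frac{512B^2}{\varepsilon^2}\Big\rceil.$$
Starting from $[0,H+1]$, split each interval $I=[l,r]$ of length at least two at $m=\lfloor(l+r)/2\rfloor$ into $I_0=[l,m]$ and $I_1=[m,r]$. The resulting tree $\mathcal I$ has $2H+1\le3H$ intervals and depth $D=\lceil\log_2(H+1)\rceil$.

Let $\Psi$ be a nonempty finite list of policies. We define a randomized procedure $\sigma_I$ for acting in layers $l+1,\dots,r$.

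- If $I$ is a leaf, $\sigma_I$ follows a uniformly random member of $\Psi$.
- Otherwise it flips a fair coin. On one outcome it follows a uniformly random member of $\Psi$ throughout $I$. On the other it *splits*: it runs $\sigma_{I_0}$ and then $\sigma_{I_1}$, with independent randomness.

Let $K_I(u,v)$ be the probability that $\sigma_I$, started at $u$, ends at $v$. Then
$$K_I(u,v)\ge\frac1{2|\Psi|}\sum_{\pi'\in\Psi}P_I^{\pi'}(u,v).\tag{1}$$
For a leaf, $K_I(u,v)=P(v\mid u)\beta(v)$, where $\beta(v)=|\Psi|^{-1}\sum_{\pi'\in\Psi}\pi'(v)$.

> **Algorithm 1:** $\textsf{Build}(I,u,v)$, defined when $K_I(u,v)>0$.
>
> If $I$ is a leaf, return a single edge $u\to v$ of weight $1/\beta(v)$. Otherwise, repeat the following $n$ times independently.
>
> 1. Draw a run of $\sigma_I$ from $u$, conditioned on ending at $v$. If it did not split, discard it.
> 2. If it split, create a new vertex labeled by its midpoint $z$. Attach independent graphs $\textsf{Build}(I_0,u,z)$ and $\textsf{Build}(I_1,z,v)$, and multiply the weights of the edges leaving the new vertex by $2/n$.

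Let $G_\Psi=\textsf{Build}([0,H+1],z_0,z_{H+1})$. Its size is at most $(2n)^D=(CH/\varepsilon)^{O(\log H)}$. Write $\Delta_\Psi$ for the quantity $\Delta$ in Definition 2 computed on this graph.

**Controlling the mean and variance.** Fix $\pi$. Call a pair $(u,v)$ *covered* at $I$ if $P_I^\pi(u,v)\le BK_I(u,v)$. Call a path on $I$ covered if its pair of endpoints is covered at every $I'\in\mathcal I$ with $I'\subseteq I$.

**Lemma 2.** *For all $\Psi$ and $\pi$, the graph $G_\Psi$ satisfies $\mathbb E\,\widehat{\mathbb P}^\pi\le\mathbb P^\pi$ and*
$$\Delta_\Psi(\pi)\le\mathbb P^\pi[\text{the trajectory is not covered}]+\varepsilon/8.$$

*Proof.* Let $\omega=(z_l,\dots,z_r)$ be a path from $u$ to $v$, and let $P_I^\pi(\omega)$ be its probability under $\pi$ starting from $u$. Let $\widehat P_I(\omega)$ be its total weight in $\textsf{Build}(I,u,v)$, multiplied by $\prod_{h=l+1}^r\pi(z_h)$.

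Call $\omega$ *visible* if $K_{I'}$ is positive at its endpoints for every tree interval $I'\subseteq I$. Paths that are not visible never occur in the graph. For visible paths we claim that
$$\mathbb E\,\widehat P_I(\omega)=\frac{P_I^\pi(\omega)}{K_I(u,v)}.\tag{2}$$

For a leaf, both sides equal $\pi(v)/\beta(v)$. Otherwise let $\omega$ have midpoint $z$ and halves $\omega_0,\omega_1$. One conditioned run splits and passes through $z$ with probability
$$\frac{K_{I_0}(u,z)K_{I_1}(z,v)}{2K_I(u,v)}.$$
By independence and induction,
$$\mathbb E\,\widehat P_I(\omega)=n\cdot\frac2n\cdot\frac{K_{I_0}(u,z)K_{I_1}(z,v)}{2K_I(u,v)}\cdot\frac{P^\pi_{I_0}(\omega_0)}{K_{I_0}(u,z)}\cdot\frac{P^\pi_{I_1}(\omega_1)}{K_{I_1}(z,v)},$$
which is (2). At the root $K_I=1$, so $\mathbb E\,\widehat{\mathbb P}^\pi\le\mathbb P^\pi$.

Let $Y_I(u,v)$ be the sum of $\widehat P_I(\omega)$ over covered paths, and let $y_I(u,v)$ be its mean. If $(u,v)$ is not covered, both are zero. Otherwise (2) gives $y_I\le P_I^\pi(u,v)/K_I(u,v)\le B$. We next show by induction that
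$$\mathbb E\,Y_I^2\le2B\,y_I.\tag{3}$$

For a leaf, $Y_I=y_I\le B$. For an internal interval with $(u,v)$ covered, $Y_I$ is the average of $n$ independent copies of
$$X=2\cdot\mathbf 1\{\text{split}\}\,Y_{I_0}(u,z)\,Y_{I_1}(z,v).$$
The last two factors are independent given $z$. The induction hypothesis therefore gives
$$\mathbb EX^2\le16B^2\,\mathbb E\big[\mathbf 1\{\text{split}\}\,y_{I_0}(u,z)\,y_{I_1}(z,v)\big]=8B^2y_I.$$
Hence $\operatorname{Var}(Y_I)\le8B^2y_I/n\le By_I$. Together with $y_I^2\le By_I$, this proves (3).

Every covered path with positive probability under $\pi$ is visible. So at the root, $y$ equals the probability that the trajectory of $\pi$ is covered. The variance bound gives $\operatorname{Var}(Y)\le8B^2/n\le\varepsilon^2/64$. Since $\widehat m^\pi\ge Y$,
$$\Delta_\Psi(\pi)\le1-y+\mathbb E|Y-y|\le1-y+\varepsilon/8.\qquad\square$$

**Finding a covering list.** It remains to choose $\Psi$. We adapt the burn-in argument of Xie et al. (2023) to pairs.

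Since $z_0$ is fixed, $\mu_l:=\mu_{[0,l]}$ is a distribution on layer $l$. Let $\mu_0$ be the point mass at $z_0$. For $I=[l,r]$, call $(u,v)$ *typical* for $\pi$ if
$$0<d_I^\pi(u,v)\le C\mu_I(u,v)\qquad\text{and}\qquad\gamma\mu_l(u)\le d_l^\pi(u)\le C\mu_l(u).$$
Under $\pi\in\Pi$, each upper bound fails with probability at most $\gamma$, by assumption. The lower bound on $d_l^\pi$ fails with probability at most $\sum_u\gamma\mu_l(u)=\gamma$.

Let $\bar d_I^\pi$ be the restriction of $d_I^\pi$ to typical pairs, and define
$$S_I=\sum_{\pi'\in\Psi}\bar d_I^{\pi'},\qquad\Phi(\Psi)=\sum_{I\in\mathcal I}\sum_{u,v}\min\{S_I(u,v),\,2C\mu_I(u,v)\}.$$
Then $0\le\Phi(\Psi)\le6CH$. Write $\Psi+\pi$ for the list with $\pi$ appended.

**Lemma 3.** *If $|\Psi|\le T$ and $\pi\in\Pi$, then*
$$\Delta_\Psi(\pi)\le\frac{3\varepsilon}8+\Phi(\Psi+\pi)-\Phi(\Psi).$$

*Proof.* Suppose that $(u,v)$ is typical for $\pi$ and that $S_I(u,v)\ge C\mu_I(u,v)$. Every $\pi'$ satisfies $\bar d_I^{\pi'}(u,v)\le C\mu_l(u)P_I^{\pi'}(u,v)$. Summing over $\Psi$ and using (1) gives
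$$\frac{\mu_I(u,v)}{\mu_l(u)}\le\sum_{\pi'\in\Psi}P_I^{\pi'}(u,v)\le2TK_I(u,v).$$
By typicality,
$$P_I^\pi(u,v)\le\frac C\gamma\cdot\frac{\mu_I(u,v)}{\mu_l(u)}\le BK_I(u,v),$$
so the pair is covered.

A union bound over $\mathcal I$ now gives
$$\mathbb P^\pi[\text{not covered}]\le9H\gamma+\sum_{I\in\mathcal I}\ \sum_{(u,v):\,S_I<C\mu_I}\bar d_I^\pi(u,v).$$
Each pair in the last sum satisfies $S_I+\bar d_I^\pi\le2C\mu_I$. Appending $\pi$ therefore raises $\Phi$ by at least this sum. Since $9H\gamma=\varepsilon/4$, the claim follows from Lemma 2. $\square$

To finish, start with any single policy from $\Pi$. While some $\pi\in\Pi$ has $\Delta_\Psi(\pi)>\varepsilon/2$, append it. By Lemma 3, each addition raises $\Phi$ by more than $\varepsilon/8$. There are thus fewer than $48CH/\varepsilon$ additions, and the condition $|\Psi|\le T$ holds throughout. The final graph $G_\Psi$ is an $\varepsilon$-sketch. This proves Theorem 1. $\square$

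### 3.3 Two-Sided Resets: Application to Agnostic Learning

The distributions $\mu_I$ appear only in the analysis, and the edge weights use only action probabilities. A learner can therefore run the construction if it can draw the conditioned runs.

A *segment policy* draws a random seed, then acts on an interval using that seed and the states it meets. A *run* records the seed, states, actions and rewards.

Suppose the learner has seen a run of a segment policy from $u$ to $v$, possibly within a longer run. A *two-sided reset* returns an independent run of the same segment policy from $u$, conditioned on ending at $v$. When $v=z_{H+1}$, this is an ordinary reset. A *query* is an episode or a two-sided reset.

**Theorem 2 (Agnostic learning).** *Let $\Pi$ be finite and $(C,\frac\varepsilon{36H})$-two-point coverable. Given $\Pi,C,\varepsilon,\delta$, a learner can make*
$$(CH/\varepsilon)^{O(\log H)}\log(2|\Pi|/\delta)$$
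*queries and return $\widehat\pi\in\Pi$ such that, with probability at least $1-\delta$,*
$$J(\widehat\pi)\ge\max_{\pi\in\Pi}J(\pi)-2\varepsilon.$$
*For an arbitrary finite class, the same bound holds with $C$ replaced by any known upper bound on $C_{\mathsf{cov}}$.*

*Proof.* Let $k=\lceil8\varepsilon^{-2}\log(4T|\Pi|/\delta)\rceil$, and initialize $\Psi$ with any member of $\Pi$. Repeat the following for at most $T$ rounds.

1. Draw $k$ independent copies of $G_\Psi$.
2. For each $\pi\in\Pi$, let $\overline\Delta(\pi)$ and $\overline J(\pi)$ be the averages of $(1-\widehat m^\pi)_+$ and $\widehat J(\pi,R)$, where $R$ is the total reward.
3. If some $\pi$ has $\overline\Delta(\pi)>3\varepsilon/4$, append it to $\Psi$. Otherwise return a maximizer of $\overline J$.

At the root, Algorithm 1 draws ordinary episodes. Every other draw is a permitted reset, because a split run of $\sigma_I$ contains runs of $\sigma_{I_0}$ and $\sigma_{I_1}$ with the required endpoints. The total number of queries is at most $Tk(2n)^D$.

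Apply Hoeffding's inequality conditionally in each round. With probability at least $1-\delta$, all averages in all rounds are within $\varepsilon/4$ of their means.

On this event, every appended policy has $\Delta_\Psi(\pi)>\varepsilon/2$, so Lemma 3 implies that the algorithm stops within $T$ rounds. When it stops, $\Delta_\Psi(\pi)\le\varepsilon$ for all $\pi\in\Pi$. Lemma 1 then gives
$$J(\pi)-5\varepsilon/4\le\overline J(\pi)\le J(\pi)+\varepsilon/4,$$
which proves the guarantee. The last assertion follows from Proposition 2. $\square$

Theorem 2 applies to exogenous block MDPs without any decoder class. By contrast, Krishnamurthy et al. (2025) show that proper deterministic algorithms with a generative model need $2^{\Omega(H)}$ queries on rich-observation combination locks, which have constant coverability.

## 4 Are Stronger Structure Theorems Possible?

One could hope to reduce the size in Theorem 1, or to replace the sketch by an ordinary MDP. Both are impossible in general. The proofs are in Appendix B.

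**The size is optimal.**

**Theorem 3.** *There is a constant $H_0$ such that the following holds for all $H\ge H_0$, $C\ge2$ and $\varepsilon\le1/2$. Some MDP has a $(C,0)$-two-point coverable class $\Pi$ with*
$$W_\varepsilon(\Pi)\ge(CH/\varepsilon)^{\Omega(\log H)}.$$

The construction places a random register on each dyadic interval, and adds one action to it at the midpoint. Two states reveal only the action belonging to the interval that separates them. To accommodate all values of that action, a set of states must branch in the left or right half of the interval. These choices accumulate over the $\log H$ scales.

**Mixtures of small MDPs do not suffice.** An *exogenous representation of width $W$* first draws a random variable $\xi$, independently of the learner. Given $\xi$, it generates states by an arbitrary, possibly history-dependent, transition rule that uses at most $W$ states of $\mathcal X$ in each layer. An exogenous block MDP has an exact representation of width $|\mathcal S|$.

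**Theorem 4.** *For every $H\ge2$, there is an MDP with $A=8H$ actions and $C_{\mathsf{cov}}\le A^2$ with the following property. Any exogenous representation that reproduces the trajectory law of the uniform policy within total variation $1/2$ has width at least $A^{H-1}/4$.*

This matches the last layer of the full trajectory tree up to a factor of four. By Corollary 1, the same MDP has a sketch of size $(H/\varepsilon)^{O(\log H)}$. The difference is that a representation must produce each state before seeing the next action, whereas a sketch can weight a path after seeing what the policy does along it.

## 5 Discussion

Coverability with respect to all policies constrains whole trajectories, although it is defined one layer at a time. The MDPs it admits are more general than small MDPs with rich observations and exogenous noise, but all of them can be sampled down to quasi-polynomial size.

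### 5.1 Related Work

**Reusable trajectories.** Jia et al. (2023) bound the size of trajectory trees by the *spanning capacity* of the policy class, which is its coverability under the worst possible dynamics. Li et al. (2026) obtain quasi-polynomial online bounds in this parameter by joining segments at frequently visited states. Their rule of running a policy with large uncovered mass resembles our outer loop. Spanning capacity is exponential even for open-loop policies, whereas our bounds depend on the actual dynamics.

**Random discretization.** The grids of Rust (1997) and the meshes of Broadie and Glasserman (2004) connect independently sampled states and rely on control of one-step transition densities. Krishnamurthy et al. (2025) build small policy emulators for block MDPs. Independently sampled states generally cannot be connected under coverability alone, since they may carry different persistent noise.

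**Nested averaging.** Recursion on midpoints goes back to Savitch (1970). Averaging over subintervals with fixed boundaries is the multilevel method of Lüscher and Weisz (2001), and Algorithm 1 is an estimator of that kind. Rowland et al. (2020) study conditional expectations of importance weights. Kwon et al. (2024) use coverage at several time steps for latent MDPs. Our contribution is to identify the coverage condition that governs stitching, to derive it from coverability, to find the sampling policies, and to prove the matching lower bound.

### 5.2 Future Directions

- *Polynomial width.* The MDP in Theorem 3 has large all-policy coverability, because a policy can read a register before adding to it. Is $W_\varepsilon$ polynomial in $C_{\mathsf{cov}}H/\varepsilon$?
- *Query complexity.* A learner does not have to construct a sketch. Do two-sided resets permit agnostic learning with polynomially many queries?

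## References

- P. Amortila, D. J. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. *ICLR*, 2024.
- M. Broadie, P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. *Journal of Computational Finance*, 2004.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- M. Kearns, Y. Mansour, A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
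- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025. arXiv:2504.05405.
- J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. *NeurIPS*, 2024.
- Gaoyuan Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.
- M. Lüscher, P. Weisz. Locality and exponential error reduction in numerical lattice gauge theory. *Journal of High Energy Physics*, 2001.
- Z. Mhammedi, D. J. Foster, A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.
- M. Rowland et al. Conditional importance sampling for off-policy learning. *AISTATS*, 2020.
- J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.
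- W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 1970.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023. arXiv:2210.04157.

# Appendix

## A Proofs from Sections 2 and 3

**Proof of Lemma 1.** Fix $\pi$, and let
$$\rho=\mathbb E\big[\widehat{\mathbb P}^\pi/\max\{1,\widehat m^\pi\}\big].$$
Then $\rho\le\mathbb P^\pi$, and $\rho$ has mass $1-\Delta(\pi)$. Since $\mathbb E\,\widehat J(\pi,R)=\sum_\tau\rho(\tau)R(\tau)$, the bound on the bias follows.

For the coupling, first draw the graph. With probability $\min\{1,\widehat m^\pi\}$, draw a trajectory proportionally to $\widehat{\mathbb P}^\pi$. Otherwise draw it proportionally to $\mathbb P^\pi-\rho$. The trajectory has law $\mathbb P^\pi$ and is a path of the graph with probability at least $1-\varepsilon$. Take $Z_h$ to be the labels in layer $h$ that lie on source-sink paths. $\square$

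**Proof of Proposition 1.** Put $Z_0=\{z_0\}$ and $Z_{H+1}=\{z_{H+1}\}$. For $I=[l,r]$, the numbers $\mathbb P[u\in Z_l,\,v\in Z_r]$ sum to at most $W^2$. Choose a distribution $\mu_I$ such that they are bounded by $W^2\mu_I(u,v)$.

For $\pi\in\Pi$, let $e(u,v)$ be the probability that $(z_l,z_r)=(u,v)$ and the coupling fails. Then $d_I^\pi\le W^2\mu_I+e$, and $e$ has mass at most $\varepsilon$. Wherever $d_I^\pi>2W^2\mu_I$, we have $d_I^\pi\le2e$. This set therefore has probability at most $2\varepsilon$. $\square$

**Proof of Proposition 2.** Fix $I=[l,r]$. With suprema over all Markov policies, define
$$\nu_h(u)=\sup_\pi d_h^\pi(u),\qquad\nu_I(u,v)=\sup_\pi P_I^\pi(u,v),\qquad c(u)=\sum_v\nu_I(u,v).$$

Fix $v$ and $\eta>0$. By backward induction, one Markov policy reaches $v$ with probability at least $\nu_I(u,v)-\eta$ from every $u$ simultaneously. Follow $\pi$ through layer $l$ and this policy afterwards. Letting $\eta\to0$ gives
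$$\sum_ud_l^\pi(u)\nu_I(u,v)\le\nu_r(v).$$
Summing over $v$ gives $\mathbb E^\pi c(z_l)\le C_{\mathsf{cov}}$ for every $\pi$. In particular, $1\le c(u)<\infty$ whenever $\nu_l(u)>0$.

On such $u$, define
$$\mu_I(u,v)=\frac{\nu_l(u)}{\sum_{u'}\nu_l(u')}\cdot\frac{\nu_I(u,v)}{c(u)}.$$
This is a distribution, and $d_I^\pi(u,v)\le C_{\mathsf{cov}}\,c(u)\,\mu_I(u,v)$. By Markov's inequality, $c(z_l)>C_{\mathsf{cov}}/\gamma$ has probability at most $\gamma$. $\square$

## B Proofs from Section 4

### B.1 Proof of Theorem 3

**The gadget.** Fix integers $q\ge2$ and $d\ge1$, and let $L=2^d$. Identify $L$ consecutive steps with the leaves of a complete binary tree, from left to right. Actions lie in $\mathbb Z_q$.

Each internal node $\alpha$ has a register that exists during the steps below it. The register is drawn uniformly from $\mathbb Z_q$ when the subtree is entered. At the transition from its left subtree to its right subtree, the current action is added to it. The state is the list of the $d$ existing registers.

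Each of the $L-1$ transitions belongs to one internal node. For $a=(a_\alpha)\in\mathbb Z_q^{L-1}$, the policy $\pi_a$ plays $a_\alpha$ at the transition belonging to $\alpha$, and plays $0$ everywhere else.

Consider two steps with lowest common ancestor $\alpha$.

- The registers above $\alpha$ are uniform and agree at the two steps.
- The register of $\alpha$ is uniform at the first step and is shifted by $a_\alpha$ at the second.
- The remaining registers are independent and uniform.

The joint law of the two state-action pairs thus depends only on $a_\alpha$ and the two actions played. There are at most $q^3$ such laws. A single step has at most $q$ laws.

**Lemma 4.** *Let $X_1,\dots,X_L$ be sets of gadget states, each of size at most $W'$. Suppose that, for at least half of all $a$, some feasible run with actions $a$ has its $j$th state in $X_j$ for every $j$. Then $W'+1\ge q^{d/8}$.*

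*Proof.* Call such an $a$ *served*, and fix one run for each served $a$. Draw $a$ uniformly from $\mathbb Z_q^{L-1}$.

For a node $\alpha$, let $c_\alpha$ list the values that the registers of its proper ancestors take during its steps. If $a$ is not served, set $c_\alpha=*$ at every node except the root. The root list is always empty, and each child's list determines its parent's. Let $a_{\downarrow\alpha}$ be the actions belonging to the subtree of $\alpha$, including $\alpha$ itself.

Write $\mathsf{Ent}$ for entropy and $\mathsf{MI}$ for mutual information. For an internal node with children $\alpha0$ and $\alpha1$, put
$$g_\alpha=\mathsf{Ent}(c_{\alpha0}\mid c_\alpha)+\mathsf{Ent}(c_{\alpha1}\mid c_\alpha).$$

The pair $(c_{\alpha0},c_{\alpha1})$ reveals whether $a$ is served, and determines $a_\alpha$ if it is. Hence $\mathsf{Ent}(a_\alpha\mid c_{\alpha0},c_{\alpha1})\le\frac12\log q$, and
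$$g_\alpha\ge\mathsf{MI}(a_\alpha;c_{\alpha0},c_{\alpha1}\mid c_\alpha)\ge\tfrac12\log q-\mathsf{MI}(c_\alpha;a_{\downarrow\alpha}).\tag{4}$$
The chain rule and the independence of $a_{\downarrow\alpha0}$ and $a_{\downarrow\alpha1}$ give
$$\sum_{i=0,1}\mathsf{MI}(c_{\alpha i};a_{\downarrow\alpha i})\le g_\alpha+\sum_{i=0,1}\mathsf{MI}(c_\alpha;a_{\downarrow\alpha i})\le g_\alpha+\mathsf{MI}(c_\alpha;a_{\downarrow\alpha}).\tag{5}$$

Let $e_t$ and $m_t$ be the averages of $\mathsf{Ent}(c_\alpha)$ and $\mathsf{MI}(c_\alpha;a_{\downarrow\alpha})$ over nodes at depth $t$. Then $e_0=m_0=m_d=0$. Averaging (4) and (5) gives
$$2(e_{t+1}-e_t)\ge\tfrac12\log q-m_t,\qquad 2m_{t+1}\le m_t+2(e_{t+1}-e_t).$$

Summing the second inequality over $t=0,\dots,d-1$ gives $\sum_tm_t\le2e_d$. Summing the first then gives $4e_d\ge\frac d2\log q$. At the $j$th leaf, $c_\alpha\in X_j\cup\{*\}$, so $e_d\le\log(W'+1)$. $\square$

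**The MDP.** Set
$$d=\big\lfloor\tfrac12\log_2H\big\rfloor,\qquad L=2^d,\qquad q=\big\lfloor(CL/(8\varepsilon))^{1/3}\big\rfloor.$$
Divide the first $L^2$ layers into $L$ blocks of length $L$.

The initial state contains a permanent label $b$. It takes each value in $[L]$ with probability $2\varepsilon/L$, and is $0$ otherwise. The gadget runs during block $b$. At all other times the state is just the label. Let $\Pi=\{\pi_a:a\in\mathbb Z_q^{L-1}\}$.

Fix $I=[l,r]$. At most two labels have a block containing $l$ or $r$. Given any other label, $(z_l,z_r)$ does not depend on the policy. Therefore
$$\sum_{u,v}\sup_{\pi\in\Pi}d_I^\pi(u,v)\le1+2\cdot\frac{2\varepsilon}L\,q^3\le1+\frac C2\le C.$$
Normalizing the supremum gives a distribution $\mu_I$ that witnesses $(C,0)$-two-point coverability.

**The width.** Let random sets witness $W=W_\varepsilon(\Pi)$. The gadget runs with probability $2\varepsilon$, and the coupling fails with probability at most $\varepsilon$. So for each $a$, the sets contain a feasible gadget run with actions $a$ with probability at least $\varepsilon$.

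Take $\lceil1/\varepsilon\rceil$ independent copies of the sets. Let $X_j$ collect all gadget states that occur at the $j$th step of any block in any copy. Then $|X_j|\le2LW/\varepsilon$, and each $a$ is served with probability at least $1-e^{-1}$. Some realization therefore serves at least half of all $a$.

Lemma 4 gives $3LW/\varepsilon\ge q^{d/8}$. For $H$ above an absolute constant, $q\ge(CH/\varepsilon)^{1/7}$ and $3L\le CH$. Hence
$$W\ge(CH/\varepsilon)^{d/56-1}=(CH/\varepsilon)^{\Omega(\log H)}.\qquad\square$$

### B.2 Proof of Theorem 4

**The MDP.** Let $\mathcal X=[N]^2$ for a large integer $N$. Choose a permutation $f_{y,a}$ of $[N]$ for each $y\in[N]$ and $a\in[A]$. The initial state is uniform. From $(y,w)$, action $a$ leads to $(f_{y,a}(w),w')$, where $w'$ is fresh and uniform.

The coordinate $w$ is always uniform given $y$. A union bound over actions shows that, under any policy, the next first coordinate takes any given value with probability at most $A/N$. Hence $d_h^\pi(x,a)\le A/N^2$, and $C_{\mathsf{cov}}\le A^2$.

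**Small sets are sparse.** For $X\subseteq[N]^2$ and $V\subseteq[N]$, form a bipartite multigraph. It has one edge from $(y,w)\in X$ to $f_{y,a}(w)$ for each action $a$ with $f_{y,a}(w)\in V$.

Let $W_0=A^H$. We claim that the permutations can be chosen so that, whenever $|X|,|V|\le W_0$,
$$\text{this multigraph has at most }2|X|+|V|\text{ edges.}\tag{6}$$

Choose the permutations independently and uniformly. Any $e$ distinct state-action pairs all land in $V$ with probability at most $(|V|/N)^e$. The probability that (6) fails is therefore at most
$$\sum_{s,s'\le W_0}N^{2s+s'}\,2^{AW_0}\,(W_0/N)^{2s+s'+1}.$$
This tends to zero as $N\to\infty$. Fix $N$ and permutations satisfying (6).

**The lower bound.** Consider an exogenous representation of width $W$. We may assume $W\le W_0$. Condition on $\xi$. Let $X_h$ be its set of states in layer $h$, and let $V_h$ be the set of their first coordinates.

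Consider the multigraph between $X_h$ and $V_{h+1}$. Property (6) holds for all subsets of these sets. By Hall's theorem, we can assign each edge to one of its endpoints so that every state in $X_h$ receives at most two edges and every value in $V_{h+1}$ receives at most one.

Run the uniform policy. The probability that some step uses an edge assigned to its starting state is at most $2H/A=1/4$.

On a feasible trajectory that uses no such edge, $x_{h+1}$ determines $(x_h,a_h)$ for every $h<H$. So $x_H$ determines $a_1,\dots,a_{H-1}$, and at most $W$ action sequences are possible. The actions are uniform and independent of $\xi$, so this case has probability at most $W/A^{H-1}$.

If the trajectory law is within total variation $1/2$ of the true law, the trajectory is feasible with probability at least $1/2$. Averaging over $\xi$ gives
$$\frac12\le\frac14+\frac W{A^{H-1}},$$
which proves the theorem. $\square$
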